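# The Price of Not Knowing How Noise Depends on Pool Size in Non-Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive group testing, one fixed list of pools must reveal any set of at most $d$ defective items among $N$. We consider independent test errors whose probability is bounded by a nondecreasing function of the pool size, never above $1/2$. Suppose that $T$ tests would suffice if this function were known. How many are needed when it is not? We determine the worst-case overhead up to a constant factor when $d\ge N^\alpha$ for a fixed $\alpha>0$, $C_0d^2\le T\le N/\log N$ for a constant $C_0$, and the allowed failure probability satisfies $1/N\le\delta\le1/4$. For constant $\delta$, the overhead is $\Theta(\log N/\log\log N)$ if $T\le d^2\,\mathrm{polylog}\,N$, and $\Theta(\log N)$ if $T\ge d^{2+\varepsilon}$. For $\delta=1/N$, it is $\Theta(\log(T/d^2))$. The matrix comes from a partly probabilistic construction. Decoding is exhaustive in general, and takes polynomial time when the flip probability depends on the pool size alone.

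## 1 Introduction

Group testing began with Dorfman's proposal [2] to screen blood samples in pools. There are $N$ items, at most $d$ of them defective. A noiseless test is positive exactly when its pool contains a defective item. In the non-adaptive version, all pools are chosen in advance as the rows of a binary measurement matrix.

### 1.1 Background

Real assays lose accuracy as pools grow. Bui, Kojima, Kuribayashi and Echizen [1] described this by their *dilution type 2 model*. They assume that smaller pools are more accurate, and they stress that no formula for the dependence is available. Their scheme relies on a known accuracy above $1/2$ for all pools of up to $N/2$ items, and repeats each test often enough for that accuracy.

Under serious dilution, large pools may be worthless. The designer must then choose pool sizes, and the right choice depends on the missing formula. A non-adaptive design cannot learn the formula before committing to its pools. We ask how many tests this ignorance costs.

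### 1.2 Our contribution

Call a dilution curve *$T$-feasible* if a designer who knows it can succeed with $T$ tests and failure probability at most $\delta$. Let $U(T)$ be the least number of tests in a single scheme that succeeds for every $T$-feasible curve. Fix $0<\alpha<1/2$. For large $N$ and

$$d\ge N^\alpha,\qquad C_0d^2\le T\le N/\log N,\qquad 1/N\le\delta\le1/4, \tag{1}$$

where $C_0$ depends only on $\alpha$, we prove that $U(T)=\Theta(T\,\Pi)$, with

$$\Pi=\frac{\log N}{\log\dfrac{2\log N}{\sigma}+\dfrac{\log(1/\delta)}{\sigma}},\qquad \sigma=\log\frac{T}{d^2}. \tag{2}$$

In the upper bound, neither the matrix nor the decoder uses the curve. The lower bound holds even if the decoder is given the curve.

One might expect a factor $\log N$, from trying every pool size that is a power of two. This is correct when $T\ge d^{2+\varepsilon}$. Near the smallest budgets, with constant $\delta$, the answer is instead $\log N/\log\log N$.

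The proof also shows that unequal pools matter when the curve is known. In the range (1), with constant $\delta$, there is a curve for which using only $p$ pool sizes costs a factor at least $(\log N)^{1/p-o(1)}$, for every fixed $p$.

### 1.3 Paper organization

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the encoding and decoding procedures. Section 5 proves the bounds, Section 6 evaluates them, and Section 7 concludes.

## 2 Related works

### 2.1 Disjunct matrices

For $d\ge N^\alpha$, the Reed–Solomon construction of Kautz and Singleton [3] identifies every defective set with $O(d^2)$ noiseless tests, and $\Omega(\min\{d^2,N\})$ tests are necessary [4]. The budgets in (1) therefore start at the order of the noiseless optimum. Inan, Kairouz and Özgür [5] showed that disjunct matrices with pools of size at most $m$, where $m>d+1$, need $(d+1)N/m$ rows.

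Selectors and list-disjunct matrices [6, 7, 8] save tests by leaving a few items undecided. Lemma 1 below is a version of these constructions and that of [3], and we claim no novelty for it.

### 2.2 Noisy group testing

Chen and Scarlett [9] found exact thresholds for standard random designs under size-independent symmetric noise. Noise that depends on the number of defective items in a pool is studied in [10, 11]. Size-dependent noise goes back to Hwang [12], and Kaspi, Shayevitz and Javidi [13] analyzed it for a single target. The designs in these works are chosen for a given noise law. Yang and Hong [14] estimate an unknown monotone dilution curve from pooled data. To our knowledge, the number of tests needed to compete with a designer who knows the curve has not been determined before.

### 2.3 Techniques

Dividing effort among geometric scales is a familiar way to handle an unknown parameter, as in Levin's work investment strategy [15]. Estimation by pairwise tests follows Le Cam and Birgé [16]. Covering the tests of an item by other items is the classical lower-bound method for disjunct matrices [4, 5].

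The new ingredients are a pair of necessary and sufficient conditions across pool sizes (Lemmas 3 and 4), and the solution of the minimax problem that they define.

## 3 Problem setup

### 3.1 Notations

- Logarithms are binary, and $\ln$ is the natural logarithm.
- $N=2^n$, as in [1], and $\lambda=\log(1/\delta)$.
- $S$ is the defective set, with $|S|\le d$. Pools are nonempty.
- For a real vector $Z$, its positive and negative parts are $Z^+$ and $Z^-$, and $\|Z\|$ is its Euclidean norm.

Throughout, (1) holds and $N$ is sufficiently large. Implied constants may depend on $\alpha$.

### 3.2 Existing model

In the dilution type 2 model, the false positive and false negative probabilities depend on the pool size and are at most $1/2$. Accuracy improves when the pool shrinks or contains more defective items. The scheme of [1] uses one lower bound on the accuracy of all tests.

### 3.3 Proposed model: unknown dilution curve

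We let that lower bound vary with the pool size, and require it for each defective set. A *dilution curve* is a nonincreasing function $\gamma:\{1,\dots,N\}\to[0,1/2]$. Noise *obeys* $\gamma$ if the outcomes are independent given $S$, and a pool of size $m$ gives its noiseless outcome with probability at least $1/2+\gamma(m)$. The exact probabilities may depend arbitrarily on the row and on $S$. In particular, they need not be symmetric.

A *scheme* is a fixed matrix together with a decoder. It is *reliable for* $\gamma$ if it outputs $S$ with probability at least $1-\delta$, for every $|S|\le d$ and all noise obeying $\gamma$. A curve is *$T$-feasible* if some scheme with at most $T$ rows is reliable for it. Finally, $U(T)$ is the least number of rows in a scheme reliable for all $T$-feasible curves.

### 3.4 Scales

We round $T$ to a power of two, upward for the upper bound and downward for the lower bounds. This changes $T\Pi$ by a constant factor and leaves $T\le2N/n$.

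Put $\rho=\lceil1/\alpha\rceil$, $\kappa=2^{19}\rho$ and $y_*=4\log(64\kappa)$. Let $D$ be the least power of two with $D\ge2^{18}\rho d$, so that $D\le\kappa d$. Define

$$J=\log\frac{T}{D^2},\qquad X=\Big\lfloor\frac{\log d}{5}\Big\rfloor,\qquad J_0=\min\{J,X\},\qquad \ell=\log\frac{2X}{J_0}.$$

Choose $C_0$ so large that $J\ge y_*$ and $J\ge\sigma/2$. Then $X=\Theta(n)$, $J_0=\Theta(J)=\Theta(\sigma)$, $1\le\ell\le\log(2n)$, and

$$\Pi=\Theta\Big(\frac{n}{\ell+\lambda/J}\Big). \tag{3}$$

The numbers $m_x=2^{-x}DN/T$, for $x=-J,-J+1,\dots$, run through the powers of two from $N/D$ down to $1$. The *scale* of a pool of size $m$ is the least $x\ge-J$ with $m_x\le m$. A larger scale thus means a smaller pool. The *efficiency* of scale $x$ is

$$e_x=\frac{Tm_x}{N}\,\gamma(m_x)^2=2^{-x}D\,\gamma(m_x)^2.$$

## 4 Proposed scheme

### 4.1 Overview

If pools of one size give each item $w$ tests, then $d$ defective items can cover all the tests of about $d/w$ other items. Those items must be decided by larger pools. Since they are few, each needs less than the usual $\log N$ bits of confidence.

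An informed designer can therefore collect confidence along a chain of up to about $\log\log N$ pool sizes. Our matrix spreads its tests so that the evidence from any such chain adds up to $\log N$ bits. Our lower bound places each link of a chain where the given matrix has few tests.

### 4.2 Encoding procedure

A *block* of scale $x$ and weight $w$ consists of $w$ partitions of the items into pools of size $m_x$. Its *strength* is $I=w\gamma(m_x)^2$. A block with $\nu T$ rows has weight $\nu2^{-x}D$ and strength $\nu e_x$.

A set $V$ *hides* an item $i$ in a block if more than $w/4$ of the pools containing $i$ meet $V\setminus\{i\}$. The item may lie inside or outside $V$. Put

$$h(w)=\begin{cases}0,&w\ge D,\\ 4dn/w,&w<D.\end{cases}$$

The following lemma is proved in Appendix A. All blocks below are taken from it.

**Lemma 1.** *For all integers $-J\le x\le X$ and $w\ge d^{3/4}$, there is a block of scale $x$ and weight $w$ in which*

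1. *any two items share at most $nw/d^{3/4}$ pools, and*
2. *any set of at most $2d$ items hides at most $h(w)$ items.*

Let $C$ be a large constant. The measurement matrix consists of three copies of the following list of blocks, where the block of scale $x$ has $\nu_xT$ rows.

**Case 1: $\lambda\ge\ell J$.** Use the scales $-J\le x\le y_*$, with $\nu_x=\lceil Cn/\lambda\rceil$.

**Case 2: $\lambda<\ell J$.** Put $A=\max\{J_0,X/\ell^2\}\le X$. Use the scales $-J\le x\le A$, with

$$\nu_x=\Big\lceil\frac{CA}{\max\{J_0,x\}}\Big\rceil.$$

For $0\le x\le\frac12\log n$, raise $\nu_x$ to $2^x$ if it is smaller.

### 4.3 Decoding procedure

The decoder applies to three copies of any list of at most $n$ blocks. Write $w_b$ and $I_b$ for the weight and strength of block $b$, and put

$$s=\sum_bh(w_b)\le4n^2d^{1/4}.$$

The *score* of $q$ signs is their sum divided by $\sqrt q$, and is $0$ if $q=0$. A vector $Z$ of scores *leans positive* if $\|Z^+\|>\|Z^-\|$.

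A pool *separates* two sets $F,F'$ if it meets exactly one of them. Give such a pool the sign $+1$ if its observed outcome agrees with $F$, and $-1$ otherwise. This gives one score per block. We say that $F$ *beats* $F'$ if the resulting vector leans positive. Two sets cannot beat each other.

**Algorithm 1.**

1. Using the first copy, find a set $S_1$ of size at most $d$ that beats every set $F$ of size at most $d$ with $|F\triangle S_1|>2s$.
2. Let $H$ be the set of items hidden by $S_1$ in some block. Using only the pools of the second copy that avoid $H$, find a member $S_2$ of $\mathcal F=\{F\setminus H:|F\triangle S_1|\le2s\}$ that beats all other members.
3. Put $V=S_2\cup H$. For each $i\in H$ and each block of the third copy, score the pools whose intersection with $V$ is $\{i\}$, counting a positive outcome as $+1$. Declare $i$ defective if its score of largest absolute value is positive.
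4. Output $S_2$ together with the items declared defective.

The algorithm fails if a required set does not exist. It never refers to $\gamma$.

There is a shortcut when every outcome is flipped with a probability that depends only on the pool size.

**Algorithm 2.** For each item, score all its pools in each block of the first copy, counting a positive outcome as $+1$. Let $S_1$ consist of the items whose vectors lean positive. Let $H$ consist of the members of $S_1$ hidden by $S_1$ in some block, and put $S_2=S_1\setminus H$. Continue with steps 3 and 4 of Algorithm 1.

For a matrix with $t$ rows, Algorithm 2 takes $O(tN)$ operations.

## 5 Main results

### 5.1 A sufficient condition

**Lemma 2.** *Let $Z$ consist of at most $n$ scores of disjoint sets of independent signs. Suppose that $\mu=\mathbb EZ$ has nonnegative coordinates and that $\|\mu\|^2\ge50nu$, where $u\ge1$. Then $Z$ leans positive with probability at least $1-N^{-4u}$.*

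*Proof.* Put $\xi=Z-\mu$. Hoeffding's lemma gives $\mathbb E\exp(z\xi_b)\le\exp(z^2/2)$ for all real $z$. Taking $z=g/\sqrt2$ and averaging over a standard normal $g$ gives $\mathbb E\exp(\xi_b^2/4)\le\sqrt2$. By independence and Markov's inequality,

$$\Pr\big(\|\xi\|\ge\|\mu\|/2\big)\le2^{n/2}\exp(-50nu/16)\le N^{-4u}.$$

Since $\mu$ is nonnegative, $\|Z^-\|\le\|\xi\|$ and $\|Z^+\|\ge\|\mu\|-\|\xi\|$. The claim follows. ∎

**Lemma 3.** *Algorithm 1 is reliable for every curve that satisfies both conditions below.*

- **(D1)** $\sum_bI_b\ge50n$.
- **(D2)** *For every integer $1\le k\le s$, some block has $h(w_b)<k$ and $I_b\ge8\log(nk/\delta)$.*

*Algorithm 2 has the same guarantee when the flip probability depends only on the pool size.*

*Proof.* Suppose that $F$ differs from the true set in $u\ge1$ items, and that at least $uw_b/4$ of the pools used in each block $b$ separate the two sets. The mean score of block $b$ in favor of the true set is then at least $\sqrt{uI_b}$. By (D1) and Lemma 2, the true set beats $F$ except with probability $N^{-4u}$. There are at most $N^u$ sets at distance $u$, so it beats all such $F$ except with probability $N^{-2}$. We use this observation twice.

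*Step 1.* Let $|F|\le d$ and $u=|S\triangle F|>2s$. The set $S\cup F$ hides at most $s$ items over all blocks. Hence at least $u/2$ items of $S\triangle F$ are hidden in no block. In block $b$, each of them lies in at least $w_b/2$ pools containing no other member of $S\cup F$. These pools are distinct and separate $S$ from $F$.

By the observation, $S$ beats all such $F$. Thus $S$ qualifies in step 1, and any qualifying set $S_1$ has $|S_1\triangle S|\le2s$.

*Step 2.* Condition on such an $S_1$. The second copy is independent of it. We have $|H|\le s$ and $S\setminus H\in\mathcal F$. On pools avoiding $H$, the set $S\setminus H$ acts as the true set.

Let $F\in\mathcal F$ and $i\in F\triangle(S\setminus H)$. Since $i\notin H$, at least $w_b/2$ of its pools in block $b$ avoid $S_1\setminus\{i\}$. The set $(S\cup F\cup H)\setminus S_1$ has at most $5s$ items. By Lemma 1, those other than $i$ meet at most $5snw_b/d^{3/4}\le w_b/4$ of these pools.

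So at least $w_b/4$ pools meet $S\cup F\cup H$ in $i$ alone. The observation now gives $S_2=S\setminus H$, except with probability $N^{-2}$.

*Step 3.* Condition on this event. Then $S\subseteq V$ and $|V|\le2d$, so the noiseless outcome of each pool scored for $i$ is the status of $i$. Let $I(i)$ be the greatest strength of a block in which $V$ does not hide $i$, or $0$ if there is no such block.

Orient the scores toward the correct answer. All their means are nonnegative, and one is at least $\sqrt{2I(i)}$. The decision is correct unless some score falls at least $\sqrt{I(i)/2}$ below its mean. By Hoeffding's inequality, this has probability at most $n\exp(-I(i)/4)$.

Order $H$ by increasing $I(i)$. The block supplied by (D2) cannot hide all of the first $k$ items, so the $k$th item has $I(i)\ge8\log(nk/\delta)$. The total failure probability is at most

$$2N^{-2}+\sum_{k\ge1}n\Big(\frac{\delta}{nk}\Big)^2\le\delta.$$

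*Algorithm 2.* Let $1/2+\beta_b$ be the common accuracy in block $b$, so that $w_b\beta_b^2\ge I_b$. A defective item has mean score $2\beta_b\sqrt{w_b}$. A non-defective item that $S$ hides in no block has mean score at most $-\beta_b\sqrt{w_b}$. By Lemma 2, all these items are classified correctly except with probability $N^{-3}$.

Then $S\subseteq S_1$ and $|S_1|\le d+s\le2d$. Every item of $S_1\setminus S$ is hidden by $S$, and hence by $S_1$. Thus $|H|\le s$ and $S_2=S\setminus H$, and the analysis of step 3 applies. ∎

### 5.2 A necessary condition

The next lemma holds for arbitrary matrices and decoders.

**Lemma 4.** *There is a constant $c>0$ with the following property. Suppose that a scheme reliable for $\gamma$ has at most $RT\le N/2$ rows, of which $\nu_xT$ have scale $x$. Then*

$$\sum_{x\le y}\nu_xe_x\ge c\,(y+\lambda)\qquad\text{for all real } y \text{ with }\max\{y_*,2\log R\}\le y\le X.$$

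*Proof.* Let each pool of size $m$ be wrong with probability exactly $1/2-\gamma(m)$. Put

$$k=\lfloor2^{y/4}\rfloor,\qquad E=\kappa\sum_{x\le y}\nu_xe_x.$$

Then $k\le\sqrt d$, $\log k\ge y/5$ and $2^y\ge64\kappa kR$. It suffices to prove $E\ge\log(k/\delta)/2100$, so we may assume $E\le n$.

Call a pool *large* if its scale is at most $y$, and *small* otherwise. A small pool has fewer than $2^{1-y}DN/T$ items. The sizes of the small pools therefore sum to at most $dN/(32k)$.

Form $S_0$ from $\lfloor d/2\rfloor$ independent uniform items, and call a pool *open* if it avoids $S_0$. For a pool of size $m$ and scale $x$,

$$m\Pr(\text{open})\le m\exp\Big(-\frac{md}{3N}\Big)\le2\min\{m,N/d\}\le2\kappa m_x.$$

Also $\gamma(m)\le\gamma(m_x)$. For an item $i$, let $u_i$ be the sum of $\gamma(|P|)^2$ over the open large pools $P$ containing $i$. The expectation of $\sum_iu_i$ is at most $2NE$. Fix an $S_0$ for which the sum is at most this value.

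Choose a representative item in every pool, and discard the following items:

- the representatives, at most $N/2$ in number;
- the members of $S_0$;
- the at most $N/8$ items with $u_i>16E$;
- the at most $N/8$ items lying in more than $d/(4k)$ small pools.

At least $k$ items remain. Choose $k$ of them as *candidates*.

Call an open large pool $P$ *strong* if $\gamma(|P|)>1/4$. A candidate lies in at most $256E$ strong pools. Obtain $S'$ by adding to $S_0$ the representative of every small or strong pool that contains a candidate. Then $S'$ contains no candidate, and

$$|S'|\le d/2+d/4+256kE\le d-1.$$

Let $P_0$ be the law of the outcomes under $S'$, and $P_i$ their law under $S'\cup\{i\}$ for a candidate $i$. These laws differ only on open large pools that contain $i$ and are not strong. Such a pool contributes at most $4\gamma^2/(1/4-\gamma^2)\le22\gamma^2$ to their relative entropy. Hence

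$$\mathrm{KL}(P_i\,\|\,P_0)\le22u_i\le352E.$$

Under $P_0$ the decoder errs with probability at most $\delta$. So for some candidate $i$, it outputs $S'\cup\{i\}$ with probability at most $\delta/k$. Under $P_i$, this output has probability at least $1-\delta$. The data processing inequality gives

$$352E\ge(1-\delta)\ln(k/\delta)-\ln2\ge\tfrac14\ln(k/\delta),$$

which is the required bound. ∎

### 5.3 The upper bound

**Theorem 1.** *Assume (1), with $N$ sufficiently large. The matrix of Section 4.2 has $O(T\Pi)$ rows. With Algorithm 1, it is reliable for every $T$-feasible curve. Algorithm 2 suffices when the flip probability depends only on the pool size.*

*Proof.* The blocks have distinct pool sizes, so there are at most $n$ of them. Their weights are integers of size at least $2^{-X}D\ge d^{3/4}$.

Let $\gamma$ be $T$-feasible. Lemma 4 with $R=1$ gives numbers $\pi_x\ge0$ with $\sum_x\pi_x\le1$ and

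$$\sum_{x\le y}\pi_xe_x\ge c(y+\lambda)\qquad(y_*\le y\le X). \tag{4}$$

In particular,

$$\max_{x\le y}e_x\ge c(y+\lambda)\qquad(y_*\le y\le X). \tag{5}$$

We count the rows and verify (D1) and (D2).

**Case 1.** There are $O(TJn/\lambda)$ rows, which is $O(T\Pi)$ by (3). If $C\ge2^{y_*}$, all weights are at least $D$. Then $s=0$ and (D2) is vacuous. By (5) with $y=y_*$, some block has strength at least $Ccn$. This gives (D1) for large $C$.

**Case 2.** Since $J_0=2^{1-\ell}X\le3X/\ell^2$, we have $A\le3X/\ell^2$. Therefore

$$\sum_x\nu_x=O\Big(A\Big(\frac J{J_0}+\log\frac{A}{J_0}\Big)+\sqrt n\Big)=O(A\ell+\sqrt n)=O(n/\ell).$$

By (3), the number of rows is $O(T\Pi)$.

*Condition (D1).* Put $r=\lfloor\log(A/J_0)\rfloor$. Then

$$r+1\ge\max\{1,\ \ell-1-2\log\ell\}\ge\ell/10.$$

For each $y\in\{J_0,2J_0,\dots,2^rJ_0\}$, inequality (4) and subadditivity of the square root give

$$\sqrt c\le\sum_{x\le y}\sqrt{\pi_xe_x/y}.$$

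Add these $r+1$ inequalities. For fixed $x$, the factors $y^{-1/2}$ form a geometric series with sum at most $4\max\{J_0,x\}^{-1/2}$. By the Cauchy–Schwarz inequality,

$$(r+1)\sqrt c\le4\sum_{x\le A}\sqrt{\pi_x}\sqrt{\frac{e_x}{\max\{J_0,x\}}}\le4\Big(\sum_{x\le A}\frac{e_x}{\max\{J_0,x\}}\Big)^{1/2}.$$

For large $C$, the total strength is consequently

$$\sum_{x\le A}\nu_xe_x\ge\frac{CAc(r+1)^2}{16}\ge\frac{CcX}{1600}\ge50n.$$

*Condition (D2).* The block of scale $x$ has $h(w_x)\le n2^x$, so $s\le n2^{A+1}$. Moreover, $h(w_x)=0$ for $x\le\frac12\log n$. Given $1\le k\le s$, put

$$y=\max\Big\{\tfrac12\log n,\ \log\frac{k}{2n}\Big\}.$$

Then $y_*\le y\le A$, and every block of scale at most $y$ has $h(w_x)<k$. Since $\nu_x\ge C$, inequality (5) shows that one of these blocks has strength at least $Cc(y+\lambda)$. Finally, $\log(nk/\delta)\le6y+\lambda$, so (D2) holds once $Cc\ge48$.

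Lemma 3 completes the proof. ∎

### 5.4 The lower bound

We first construct feasible curves whose efficiency is concentrated near a prescribed chain of scales.

**Lemma 5.** *Let $Y$ be an integer with $\max\{\log n,\min\{\lambda,X\}\}\le Y\le X$, and put $r=\lfloor\log(X/Y)\rfloor$. Choose integers $-J\le x_0\le-3$ and $0<x_j\le2^jY$ for $1\le j\le r$. There is a $T$-feasible curve with*

$$e_x\le\sum_{j:\,x_j\le x}E_j\,2^{x_j-x}\quad\text{for all }x,$$

*where $E_0=O(Y)$ and $E_j=O(r2^jY)$ for $j\ge1$.*

*Proof.* Take three copies of blocks of scales $x_0,\dots,x_r$, with weights

$$w_0=\frac{2^{-x_0}D}{8}\ge D,\qquad w_j=\Big\lfloor\frac{2^{-x_j}D}{8r}\Big\rfloor\ge\frac{2^{-x_j}D}{16r}\ge d^{3/4}\quad(j\ge1).$$

This matrix has at most $3(T/8+T/8)\le T$ rows. For a large constant $C_1$, define

$$\gamma(m)^2=\max\{C_12^jY/w_j:\ m\le m_{x_j}\},$$

where an empty maximum is $0$. This function is nonincreasing, and $\gamma(m)^2\le C_1n/d^{3/4}\le1/4$. The efficiency bound holds with $E_0=8C_1Y$ and $E_j=16C_1r2^jY$.

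Block $j$ has strength $I_j\ge C_12^jY$. In particular, $I_r\ge C_1X/2\ge50n$, which gives (D1).

For (D2), note that $h(w_0)=0$, and $h(w_j)\le n^22^{x_j}$ for $j\ge1$. Given $1\le k\le s$, take the largest $j$ with $h(w_j)<k$.

- If $j=r$, then $8\log(nk/\delta)\le24n\le I_r$.
- If $j<r$, then $Y<X$, so $\lambda\le Y$. Also $k\le h(w_{j+1})$, which gives $\log(nk/\delta)\le4Y+2^{j+1}Y\le6\cdot2^jY$. Thus $C_1\ge48$ suffices.

By Lemma 3, the curve is $T$-feasible. ∎

**Theorem 2.** *Assume (1), with $N$ sufficiently large. There is a constant $\varepsilon>0$, depending only on $\alpha$, such that every matrix with at most $\varepsilon T\Pi$ rows is unreliable for some $T$-feasible curve, even with a decoder that knows the curve. The curve can be chosen so that pools of at most $d^{4/5}N/T$ items are error-free.*

*Proof.* Put $R=\varepsilon\Pi\le\varepsilon n$. Let the matrix have $\nu_xT$ rows of scale $x$, with $\sum_x\nu_x\le R$. Define

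$$\tilde\nu_z=\sum_{x\ge z}2^{z-x}\nu_x,\qquad\text{so that}\qquad\sum_z\tilde\nu_z\le2R.$$

Let $Y=\min\{X,\lceil\max\{J,\log n,\lambda\}\rceil\}$ and $r=\lfloor\log(X/Y)\rfloor$. Consider the disjoint windows of integers

$$W_0=[-J,-3],\qquad W_j=(2^{j-1}Y,\,2^jY]\quad(1\le j\le r).$$

Choose $x_j\in W_j$ to minimize $\tilde\nu$, and take the curve of Lemma 5. Since a minimum is at most an average,

$$\sum_x\nu_xe_x\le\sum_jE_j\tilde\nu_{x_j}\le2R\max_j\frac{E_j}{|W_j|}=O\big(R\,(Y/J+r)\big).$$

We have $r\le\ell$ because $Y\ge J_0$. Also $\log n\le\ell+\log J+O(1)$, so $Y/J=O(\ell+\lambda/J)$. By (3),

$$\sum_x\nu_xe_x=O(Rn/\Pi)=O(\varepsilon n).$$

For $\varepsilon\le1/4$ we have $RT\le N/2$ and $2\log R\le X$. If some decoder were reliable, Lemma 4 with $y=X$ would give $\sum_{x\le X}\nu_xe_x\ge cX=\Omega(n)$. This is a contradiction for small $\varepsilon$.

Finally, raise $\gamma(m)$ to $1/2$ for all $m<m_X$. This preserves feasibility and does not change $e_x$ for $x\le X$. Since $m_X>d^{4/5}N/T$, the last assertion follows. ∎

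Theorems 1 and 2 together give $U(T)=\Theta(T\Pi)$.

### 5.5 Equal and unequal pool sizes

**Theorem 3.** *Fix $\delta\in(0,1/4]$ and an integer $p\ge1$. Assume (1), with $N$ sufficiently large in terms of $\alpha$, $\delta$ and $p$. There is a $T$-feasible curve for which every reliable scheme with at most $p$ distinct pool sizes has*

$$\Omega\Big(T\,\frac{(\log N)^{1/p}}{(\log\log N)^2}\Big)$$

*rows, even if it is designed for that curve.*

*Proof.* Apply Lemma 5 with $Y=\lceil\log n\rceil$, $x_0=-3$ and $x_j=2^jY$. For some constant $C_2$, we have $e_x\le C_2z\log n$ whenever $z\ge\max\{x,Y\}$.

Let a reliable scheme have $RT$ rows. We may assume $R\le n/4$, so Lemma 4 applies for $2Y\le y\le X$. Taking $y=2Y$ shows that some row has scale at most $2Y$.

Put $G=\max\{2,\,2C_2R(\log n)/c\}$. Suppose that $z\ge2Y$, $Gz\le X$, and no row has scale in $(z,Gz]$. Lemma 4 with $y=Gz$ then gives

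$$cGz\le\sum_{x\le z}\nu_xe_x\le C_2Rz\log n\le cGz/2,$$

which is impossible.

Hence $2YG^p\le X$ would force at least $p+1$ distinct pool sizes. It follows that $G>(X/(2Y))^{1/p}$. For large $N$ this exceeds $2$, so $R=\Omega(n^{1/p}/\log^2n)$. ∎

## 6 Evaluations

Table 1 evaluates (2) in three regimes. The results are asymptotic and the constants in the proofs are large, so we report no simulations.

**Table 1.** The price of an unknown curve, under assumption (1).

| Tests with a known curve | Failure probability $\delta$ | $U(T)/T$ |
|---|---|---|
| $T\le d^2\,\mathrm{polylog}\,N$ | constant | $\Theta(\log N/\log\log N)$ |
| $T\ge d^{2+\varepsilon}$, with $\varepsilon>0$ fixed | any value in (1) | $\Theta(\log N)$ |
| any $T$ in (1) | $1/N$ | $\Theta(\log(T/d^2))$ |

The first row includes budgets of the order used in [1], which are $d^2$ times a power of $\log N$. The last row shows that ignorance costs only a constant factor when $T=\Theta(d^2)$ and $\delta=1/N$. The price falls with $\delta$ because fewer curves remain feasible. At $\delta=1/N$, the informed designer must already obtain $\Omega(\log N)$ bits of confidence from the largest $J+O(1)$ pool sizes $m_x$, so a chain of smaller sizes saves at most a constant factor.

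## 7 Conclusion

For polynomially many defective items, and budgets and failure probabilities as in (1), we have determined the cost of an unknown dilution curve up to a constant factor. Three problems remain open:

- finding the cost when $d=N^{o(1)}$;
- making the blocks of weight below $D$ explicit;
- decoding in polynomial time with $O(T\Pi)$ tests for all noise obeying the curve, rather than only for symmetric noise that depends on the pool size alone.

## Appendix A. Proof of Lemma 1

Each partition has $Q=N/m_x$ pools, where $Q$ is a power of two and $D\le Q\le N$.

**The case $w\ge D$.** We use the Kautz–Singleton construction. Since $Q^\rho\ge N$, we can identify the items with $N$ polynomials of degree less than $\rho$ over $\mathbb F_Q$, forming a set closed under adding constants. Evaluation at any point partitions these polynomials into $Q$ pools of size $N/Q$.

Use the evaluation points cyclically until there are $w$ partitions. Two items then share at most

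$$\rho\,(w/Q+1)\le2\rho w/D\le w/(8d)$$

pools. This proves the first property. It also shows that $2d$ items meet at most $w/4$ pools of any other item, which proves the second.

**The case $w<D$.** Choose the $w$ partitions independently and uniformly. In one partition, two given items share a pool with probability at most $1/Q\le1/w$. They therefore share $n$ or more pools with probability at most $1/n!$. Since $n\le nw/d^{3/4}$, the first property fails with probability at most $N^2/n!=o(1)$.

For the second property, put $k=\lceil4dn/w\rceil\le d$. Fix a set $V$ of $2d$ items and a set $K$ of $k$ items. In each partition, reveal the pools of $V\setminus K$ first, and then those of the items of $K$ one at a time. Call one of these last steps a *collision* if the item enters a pool containing a previously revealed item. Given the past, a collision has probability at most

$$\frac{3d\,(N/Q)}{N-3d}\le\frac{4d}{Q}\le2^{-16}.$$

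In a pool with at least two members of $V\cup K$, at least half of the members from $K$ cause collisions. So if $V$ hides every item of $K$, at least $kw/8$ of the $kw$ steps are collisions. This has probability at most

$$2^{kw}\,(2^{-16})^{kw/8}=2^{-kw}\le N^{-4d}.$$

There are at most $N^{3d}$ pairs $(V,K)$. With probability at least $1-N^{-d}$, every such $V$ therefore hides at most $k-1\le4dn/w$ items. The same bound holds for smaller sets, because enlarging $V$ cannot unhide an item. Both properties thus hold together with positive probability. ∎
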